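# Fixed-Budget Identification under Joint Differential Privacy: Lipschitz Error Exponents and the Cost of Adapting

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment with a fixed budget is judged by the rate at which its error probability decays. We determine, up to a universal constant, which rates are attainable under pure $\epsilon$-joint differential privacy. The result covers every identification task with finitely many arms, outcomes and answers and a unique correct answer, at every $\epsilon>0$. The error exponent of a private policy must be $(e^\epsilon-1)$-Lipschitz in the instance. Conversely, any policy can be converted into a jointly private one that retains $1/28$ of the Lipschitz envelope of its exponent, at all instances simultaneously. The conversion, Cal-JDP, combines calibrated forecasting with a randomized design that conceals each participant's assignment. For best arm identification with gaps $\Delta_2\le\dots\le\Delta_K$ and $\epsilon\le1$, we also determine the budget needed for error probability $\delta$. Up to powers of $\log K$, it is
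$$\max_{2\le k\le K}\ \min_{2\le l\le k}\Big\{\frac{k\log(1/\delta)}{\Delta_l^2}+\frac{l+\log(1/\delta)}{\epsilon\Delta_l}\Big\}.$$
In particular, privacy can leave the order of the exponent unchanged and still prevent useful adaptation until the budget is polynomially larger.

## 1 Introduction

In fixed-budget identification, a learner assigns $T$ participants to $K$ arms, observes their outcomes, and answers a question about the arms. Best arm identification (BAI) is the standard example. Others include thresholding, ranking and selecting the top $m$ arms. Since outcomes influence later assignments as well as the answer, both can disclose personal information.

Chen, Bian, Wu and Tan [2026] asked how pure differential privacy (DP) changes the error exponent of Bernoulli BAI. They proposed a privacy-aware transportation exponent and an online learning algorithm aimed at it. As they point out, their guarantee concerns an error probability conditioned on the history, so it does not determine the frequentist exponent. For the frequentist exponent, no policy is best at every instance even without privacy [Degenne, 2023; Goldberger, 2026]. There is instead a family of attainable exponent functions. We ask which members of that family survive privacy.

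We answer this question for *joint* differential privacy (JDP). Here a participant is protected against an observer who sees the final answer and the assignments of everybody else. This describes a trial whose allocation log stays confidential, even if all other participants collude. JDP is weaker than the transcript privacy of Chen et al. [2026], in which the observer also sees the participant's own assignment. Luu [2026] recently showed that this difference matters in bandits.

**Contributions.** First, we reduce private identification to non-private identification. Up to a factor of 28, the exponent functions attainable under JDP are those dominated by a non-privately attainable function that is $(e^\epsilon-1)$-Lipschitz (Corollary 6.2). The factor does not depend on the task, the number of arms or $\epsilon$.

Second, we describe the same family by an explicit transportation condition (Theorems 4.1 and 6.1). It follows that protecting the other participants' assignments costs only a constant factor more than protecting the answer alone. Revealing the participant's own assignment can cost a factor of order $K$ (Proposition 6.4).

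Third, we characterize jointly private BAI at every budget and for every vector of gaps, up to powers of $\log K$ (Theorem 7.1). The upper bound is attained by a polynomial-time policy that knows only $K$, $T$ and $\epsilon$.

All error probabilities in this paper are unconditional.

## 2 Related Work

**Transcript privacy.** Chen et al. [2024] bound the fixed-budget error of private BAI through a hardness whose privacy term is $\max_l l/(\epsilon\Delta_l)$. Jourdan and Azize [2025] treat fixed confidence with a divergence that combines KL divergence and total variation. Chen et al. [2026] use this divergence with its arguments reversed. In all three works each arm incurs its own privacy cost.

**Joint privacy.** JDP is due to Kearns et al. [2014]. The closest work to ours is Luu [2026], who shows that a hidden random assignment amplifies privacy and determines the minimax regret under JDP up to logarithms. Luu also shows that an $\alpha$-optimal arm can be found with probability $1-\delta$ from $O(\log(K/\delta)(K/\alpha^2+1/(\epsilon\alpha)))$ participants, which is nearly minimax optimal for constant $\delta$. That bound does not adapt to the gaps. We use two ideas from that paper: averaging over the hidden assignment, and proving lower bounds by counting only participants whose data are left unchanged.

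**Fixed-budget exponents.** Komiyama et al. [2022] bound attainable exponents by attaching an allocation and an answer to each possible empirical instance; see also Degenne [2023]. The difficulty is to follow this allocation when the empirical instance keeps changing. Komiyama et al. [2025] do so within a constant factor for non-private BAI. We use calibration [Foster and Vohra, 1998], in the form derived from approachability [Blackwell, 1956; Mannor and Stoltz, 2010].

**Robustness and privacy.** Asi et al. [2023] and Hopkins et al. [2023] convert robust estimators into private ones. Their conversions evaluate the estimator on modified datasets. An adaptive experiment cannot do this, because a modified run may ask for outcomes that were never collected. Our release is a smoothed norm mechanism in the style of Hardt and Talwar [2010]. Our bounded tests are related to those of Canonne et al. [2019] and Jacobsen et al. [2026].

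## 3 Problem Setting

Let $\mathcal X$ be a finite outcome set and $\mathcal O$ a finite answer set. Write $\mathcal P(\cdot)$ for the probability simplex. An instance is $\theta=(\theta_1,\dots,\theta_K)\in\Theta:=\mathcal P(\mathcal X)^K$, and $\Theta^\circ$ is the set of instances in which every arm has full support. For $v\in\mathbb R^{K\times\mathcal X}$ put $\|v\|:=\max_a\frac12\|v_a\|_1$, so that
$$\|\theta-\theta'\|=\max_{a\in[K]}\mathrm{TV}(\theta_a,\theta'_a).$$
Throughout, $\kappa:=e^\epsilon-1$.

Participant $t$ holds a row $r_t\in\mathcal X^K$ of potential outcomes. The learner chooses $A_t$ from past observations and internal randomness, and sees only $r_{t,A_t}$. After $T$ rounds it returns $A_{\rm out}\in\mathcal O$. A policy $\pi$ specifies such a procedure for each $T$. Under $\theta$ the rows are i.i.d. with marginals $\theta_1,\dots,\theta_K$. Only one entry of each row is seen, so the law $\mathbb P_\theta$ of the interaction depends only on these marginals.

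**Error exponents.** The exponent function of $\pi$ is
$$\Gamma_\pi(o,\theta):=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\theta(A_{\rm out}\ne o),\qquad o\in\mathcal O,\ \theta\in\Theta .$$
A task assigns a correct answer $o^*(\theta)$ to each $\theta$ in some subset of $\Theta$, and its error exponent is $\Gamma_\pi(o^*(\theta),\theta)$. A statement about $\Gamma_\pi$ therefore covers all tasks at once, including structured ones.

**Differential privacy.** Privacy is required for arbitrary fixed tables $r=(r_1,\dots,r_T)$.

**Definition 3.1 (Joint Differential Privacy).** A policy is $\epsilon$-JDP if, for every $T$, every $t$, all tables $r,r'$ that differ only in row $t$, and every set $E$,
$$\mathbb P_r\big(((A_s)_{s\ne t},A_{\rm out})\in E\big)\le e^\epsilon\,\mathbb P_{r'}\big(((A_s)_{s\ne t},A_{\rm out})\in E\big).$$
It is *answer-private* if this holds for $A_{\rm out}$ alone. It is *transcript-private* if this holds for $(A_1,\dots,A_T,A_{\rm out})$.

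Transcript privacy implies JDP, which implies answer privacy. Chen et al. [2026] index their tables by pull counts, but their notion agrees with transcript privacy. Both say that changing one observed outcome changes the probability of any fixed transcript by a factor of at most $e^\epsilon$.

## 4 Lower Bound

For $\Gamma:\mathcal O\times\Theta\to[0,\infty]$, define its *Lipschitz envelope*
$$\Gamma^\epsilon(o,\theta):=\inf_{\theta'\in\Theta}\big\{\Gamma(o,\theta')+\kappa\|\theta'-\theta\|\big\}.$$
This is the largest function below $\Gamma$ that is $\kappa$-Lipschitz in $\theta$. For $y,\theta\in\Theta$ and an allocation $\lambda\in\mathcal P([K])$, define the transportation cost
$$d^{\rm J}_\epsilon(y,\theta,\lambda):=\inf_{\theta'\in\Theta^\circ}\Big\{\sum_{a=1}^K\lambda_a\mathrm{KL}(y_a\|\theta'_a)+\kappa\|\theta'-\theta\|\Big\}.$$
We call $\Gamma$ *certified* if for every $y\in\Theta$ there are $\lambda^y\in\mathcal P([K])$ and $q^y\in\mathcal P(\mathcal O)$ such that
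$$d^{\rm J}_\epsilon(y,\theta,\lambda^y)\ge(1-q^y(o))\,\Gamma(o,\theta)\qquad\text{for all }o,\theta, \tag{1}$$
with the convention $0\cdot\infty=0$. The pair $(\lambda^y,q^y)$ prescribes how to sample and how to answer when the data resemble $y$.

**Theorem 4.1 (Lower Bound).** Let $\epsilon>0$ and let $\pi$ be any policy.

1. The envelope $\Gamma^\epsilon_\pi$ is certified.
2. If $\pi$ is answer-private, then $\Gamma_\pi=\Gamma_\pi^\epsilon$. Hence $\Gamma_\pi$ is $\kappa$-Lipschitz and certified.

The proof is in Appendix A. It assumes neither consistency nor the existence of a limiting allocation.

**Discussion of Theorem 4.1.** The cost of Chen et al. [2026] averages the total variation term over $\lambda$. Our cost takes its maximum over arms, and takes the two steps in the opposite order. The maximum appears because an observer who does not know a participant's arm cannot single out the participants who received a given arm. The privacy term is then governed by the size of the whole experiment, even for an arm that is rarely sampled.

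**Remark 4.2.** The envelope can be much smaller than both the non-private exponent and $\kappa$ times the distance to a wrong answer. Let all Bernoulli means in $\theta^0$ equal $1/4$. For $j\ge2$, obtain $\theta^j$ by raising arm 1 by $s$ and arm $j$ by $1/2$, where $\epsilon\le s^2\le1/4$. The answer is 0 at $\theta^0$ and 1 at each $\theta^j$. Sampling arm 1 gives a non-private exponent of at least $s^2/2\ge\epsilon/2$, and the two classes are at distance $1/2$. Now suppose a private policy has a positive exponent at $\theta^0$. Then (1) forces $q^{\theta^0}(0)=1$, and hence $\Gamma_\pi(1,\theta^j)\le\lambda^{\theta^0}_j+\kappa s$. For some $j$ this is at most $1/(K-1)+2\epsilon s$.

## 5 Cal-JDP: A Policy Matching the Lower Bound up to a Constant

Cal-JDP takes a certificate $(\lambda^y,q^y)_y$ as input. It divides the participants into windows. In each window it forecasts the data, samples as the certificate prescribes for that forecast, and releases a private estimate.

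**The geometry of a window.** Fix an allocation $\lambda$ with positive entries. For $z\in\mathbb R^{K\times\mathcal X}$ define
$$B_\lambda:=\Big\{b\in\mathbb R^{K\times\mathcal X}:\sum_a\lambda_ae^{\|b_a\|_\infty}\le e^\epsilon\Big\},\qquad \varphi_\lambda(z):=\max_{b\in B_\lambda}\Big\{\langle b,z\rangle-\frac5{2\epsilon}\|b\|_2^2\Big\}.$$
We view a vector in $\mathbb R^K$ as an array by placing it in a fixed column $x_0\in\mathcal X$, with zeros elsewhere.

**Concealed assignment and release.** The subroutine $\mathrm{Window}(\lambda)$ serves $W$ participants.

1. Draw $(A_1,\dots,A_W)$ with probability proportional to
$$\Big(\prod_{t=1}^W\lambda_{A_t}\Big)\exp\big(-\tfrac17\varphi_\lambda(N-W\lambda)\big),$$
where $N_a$ counts the occurrences of arm $a$.
2. Pull these arms. Let $h_{a,x}$ count the participants with arm $a$ and outcome $x$.
3. Release $h+Z$, where $Z$ is independent with density proportional to $\exp(-\frac13\varphi_\lambda(z))$.
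4. Return $y\in\Theta$, where $y_a$ minimizes $\|W\lambda_ay_a-(h_a+Z_a)\|_1$.

Step 1 lies between two familiar designs. With fixed counts, the other participants could deduce the missing assignment. With independent assignments, arm $a$ would be missed altogether with probability $(1-\lambda_a)^W$, which can be too large for the desired exponent.

**Calibrated forecasts.** An error exponent is determined by atypical runs, in which the estimates from different windows need not agree. We therefore need forecasts that are reliable on every sequence.

Let $\mathcal G\subset\Theta^\circ$ be a finite set with a point within distance $\eta$ of every instance. Before window $j$ the forecaster chooses weights $m_j\in\mathcal P(\mathcal G)$, using $y_1,\dots,y_{j-1}$. Lemma C.3 gives a deterministic rule for which
$$\mathrm{cal}_n:=\sum_{\xi\in\mathcal G}\Big\|\frac1n\sum_{j=1}^nm_j(\xi)(y_j-\xi)\Big\|$$
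is small on every sequence. Thus the data that follow a forecast $\xi$ average to nearly $\xi$.

**Algorithm 1: Cal-JDP$(\epsilon,T)$.** For $T\ge3$, set $W=\lfloor\sqrt T\rfloor$ and $\eta=1/\log T$. Choose $\mathcal G$ of size polynomial in $1/\eta$, and put $\bar\lambda^\xi_a=(1-\eta)\lambda^\xi_a+\eta/K$.

1. For $j=1,\dots,W$, obtain $m_j$ from the forecaster, set $\lambda_j=\sum_\xi m_j(\xi)\bar\lambda^\xi$, and let $y_j=\mathrm{Window}(\lambda_j)$.
2. Give arm 1 to any remaining participants and ignore their outcomes.
3. Return an answer that maximizes $\sum_j\sum_\xi m_j(\xi)q^\xi(o)$.

Ties are broken by fixed rules. Appendix B proves the following.

**Theorem 5.1 (Joint Differential Privacy).** Cal-JDP$(\epsilon,T)$ is $\epsilon$-JDP for every certificate and every $\epsilon>0$.

## 6 Upper Bound

**Theorem 6.1 (Upper Bound).** If $\Gamma$ is certified, then Cal-JDP run with its certificate satisfies, for all $o\in\mathcal O$ and $\theta\in\Theta$,
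$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_\theta(A_{\rm out}\ne o)\ge\frac{\Gamma(o,\theta)}{28}.$$

The proof is in Appendix C. Theorems 4.1, 5.1 and 6.1 together give the reduction.

**Corollary 6.2 (Privacy and Lipschitz Continuity).** For every $\epsilon>0$ and every policy $\pi$, there is an $\epsilon$-JDP policy $\pi'$ with
$$\Gamma_{\pi'}\ge\Gamma_\pi^\epsilon/28 .$$
Conversely, every answer-private policy satisfies $\Gamma_\pi=\Gamma^\epsilon_\pi$. In particular, every answer-private policy is matched within a factor of 28, at all instances, by a jointly private one.

**Application to best arm identification.** Consider Bernoulli arms with a unique best arm. Let $\Delta_l$ be the gap of the $l$-th best arm, let $H=\max_{l\ge2}l/\Delta_l^2$, and let $\overline{\log}K=\frac12+\sum_{l=2}^K1/l$. A policy is consistent if its error probability tends to zero at every such instance.

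**Corollary 6.3.** There is an $\epsilon$-JDP policy whose error exponent at every such instance is at least
$$\frac1{112}\min\Big\{\frac1{H\,\overline{\log}K},\ \kappa\Delta_2\Big\}.$$
No consistent answer-private policy has exponent above $\kappa\Delta_2/2$ at any such instance.

The first term is the non-private minimax order [Carpentier and Locatelli, 2016]. Wherever the second term is the smaller one, the policy is within a constant of every consistent private policy at that instance. The reduction is false for transcript privacy.

**Proposition 6.4.** Let $\theta^i$ give arm $i$ mean $\Delta$ and all other arms mean 0. Every transcript-private policy has exponent at most $\epsilon\Delta/(K-1)$ at some $\theta^i$.

For small $\epsilon$, Corollary 6.3 gives at least $\epsilon\Delta/112$ at all these instances. Both statements are proved in Appendix D.

**Proof sketch for Theorem 6.1.** Fix $o$ and $\theta$. For each forecast $\xi$, convex duality turns (1) into a linear test of $\xi$ against $\theta$ with coefficients in $B_{\bar\lambda^\xi}$. The noise in a window is shaped so that all such tests, scaled by $1/7$, remain valid up to a subexponential factor. Mixing the tests with the weights $m_j$ gives a valid test for window $j$. Since the tests are linear, calibration lets us replace the observed $y_j$ by the forecasts. If $o$ is not returned, it has received at most half of the votes. The accumulated test statistic is then at least $T\Gamma(o,\theta)/28-o(T)$, and Markov's inequality applies.

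## 7 Best Arm Identification at Every Budget

Theorem 6.1 is asymptotic. Chen et al. [2026] ask at what budget such asymptotics take effect. We now answer this question for jointly private BAI.

Fix $0<\Delta_2\le\dots\le\Delta_K\le1/8$. Let $\Theta(\Delta)$ be the set of Bernoulli instances whose $l$-th best arm trails the best by at least $\Delta_l$, for every $l$. With $L=\log(1/\delta)$, define
$$H_{\rm J}:=\max_{2\le k\le K}\ \min_{2\le l\le k}\Big\{\frac{kL}{\Delta_l^2}+\frac{l+L}{\epsilon\Delta_l}\Big\}.$$

**Theorem 7.1 (Finite Budgets).** There are universal constants $c,C>0$ such that the following hold for all $K\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/8]$.

1. Algorithm 2 is $\epsilon$-JDP. If $T\ge CH_{\rm J}\log^2K$, its error probability is at most $\delta$ on $\Theta(\Delta)$. The same holds for all $[0,1]$-valued rewards whose means have these gaps or larger ones.
2. Every $\epsilon$-JDP policy with error probability at most $\delta$ on $\Theta(\Delta)$ has $T\ge cH_{\rm J}/\log^2K$, even if it knows $\Delta$ and $\delta$.

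The proofs are in Appendices E and F.

**Algorithm 2: JDP-Shortlist$(\epsilon,T)$.** Set $S=[K]$ and $n=\lfloor T/\lfloor\log_2K\rfloor\rfloor$, assumed positive. While $k:=|S|\ge2$:

1. Assign $n$ new participants independently and uniformly to the arms in $S$.
2. For $a\in S$, set $Y_a=\frac kn\big(\sum_{t:A_t=a}r_{t,a}+Z_a\big)$. The sum is over this stage, and the $Z_a$ are independent standard Laplace variables.
3. Replace $S$ by a set $U\subset S$ with $1\le|U|\le k/2$, drawn with probability proportional to
$$K^{-|U|}\exp\Big(-\frac{\epsilon n}6\max_{a\in S\setminus U}Y_a\Big).$$

Return the surviving arm, and give arm 1 to any unused participants.

The algorithm combines Sequential Halving [Karnin et al., 2013], random assignments [Zhong et al., 2021; Luu, 2026] and the exponential mechanism [McSherry and Talwar, 2007]. The size of the shortlist is chosen by the mechanism. Step 3 takes polynomial time, because the weight of $U$ depends only on $|U|$ and on the highest-scoring arm outside $U$.

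**Reading the formula.** To reduce $k$ candidates to fewer than $l$, the learner pays $kL/\Delta_l^2$ to find the shortlist. It also pays $(l+L)/(\epsilon\Delta_l)$, because later assignments disclose the shortlist. A shorter list is harder to find but has fewer members to disclose, which explains the inner minimum. Theorem 7.1 shows that no other form of adaptation avoids this trade-off.

**An abrupt onset of the exponent.** For an integer $N\ge8$, take $K=N^5$ and $\epsilon=N^{-4}$. Let $\Delta_l=1/N$ for $l\le N^3$ and $\Delta_l=1/8$ otherwise. Both $H$ and $1/(\epsilon\Delta_2)$ are of order $N^5$, so Corollary 6.3 gives the non-private order of the exponent. However,
$$H_{\rm J}\asymp N^7+N^5L .$$
Up to logarithms, no jointly private policy reaches error $1/8$ on this class before budget $N^7=K/\Delta_2^2$, which is the cost of uniform sampling. At that same budget, again up to logarithms, error $e^{-N^2}$ is attainable.

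## 8 Conclusion

Up to a universal factor, Lipschitz continuity is the only constraint that joint privacy places on error exponents. At finite budgets there is a second constraint, the cost of disclosing an adaptive design, and $H_{\rm J}$ measures it for BAI.

We do not claim that the constant 28 or the logarithms in Theorem 7.1 are optimal. Cal-JDP uses a grid of size exponential in $K|\mathcal X|$, so it establishes attainability without being efficient. An efficient general reduction and a finite-budget formula for other tasks remain open.

## A Proof of Lower Bound

We use the standard change-of-measure inequality [Kaufmann et al., 2016, Lemma 1; Garivier et al., 2019]. Let $\tau$ be a bounded stopping time, $E$ an event determined by time $\tau$, and $N_a(\tau)$ the number of pulls of arm $a$ up to $\tau$. Then
$$\sum_a\mathbb E_y[N_a(\tau)]\,\mathrm{KL}(y_a\|\theta'_a)\ge\mathrm{kl}\big(\mathbb P_y(E),\mathbb P_{\theta'}(E)\big)\ge\mathbb P_y(E)\log\frac1{\mathbb P_{\theta'}(E)}-\log2 . \tag{2}$$
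The next lemma is a form of an inequality of Karwa and Vadhan [2018].

**Lemma A.1.** Let $F\ge0$ be a function of $n$ rows that changes by a factor of at most $e^\epsilon$ when one row changes. If $\mathrm{TV}(P,P')\le s$, then $\mathbb E_{P'^n}F\le e^{\kappa sn}\,\mathbb E_{P^n}F$.

*Proof.* Change the law of one row at a time. Averaging over the other rows gives a function $f$ of that row with $\max f\le e^\epsilon\min f$. Therefore
$$\mathbb E_{P'}f-\mathbb E_Pf\le s(\max f-\min f)\le\kappa s\,\mathbb E_Pf .$$
The total factor is at most $(1+\kappa s)^n$. ∎

*Proof of Theorem 4.1.* For part 1, fix $y$. Choose a subsequence of budgets along which $\mathbb E_y[N_a(T)]/T\to\lambda^y_a$ and $\mathbb P_y(A_{\rm out}=o)\to q^y(o)$ for all $a$ and $o$. Apply (2) with $E=\{A_{\rm out}\ne o\}$ and $\theta'\in\Theta^\circ$. Dividing by $T$ and passing to the limit gives
$$\sum_a\lambda^y_a\mathrm{KL}(y_a\|\theta'_a)\ge(1-q^y(o))\,\Gamma_\pi(o,\theta').$$
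Add $\kappa\|\theta'-\theta\|$ to both sides. The right side is then at least $(1-q^y(o))\Gamma^\epsilon_\pi(o,\theta)$. Taking the infimum over $\theta'$ proves (1).

For part 2, let $s=\|\theta-\theta'\|$. The measure $\min(\theta_a,\theta'_a)$ has mass at least $1-s$. Hence there are probability vectors $u_a,v_a,v'_a$ with
$$\theta_a=(1-s)u_a+sv_a,\qquad\theta'_a=(1-s)u_a+sv'_a .$$
The row laws $(1-s)\bigotimes_au_a+s\bigotimes_av_a$ and $(1-s)\bigotimes_au_a+s\bigotimes_av'_a$ have marginals $\theta$ and $\theta'$. Their total variation distance is at most $s$. Lemma A.1 gives
$$\mathbb P_{\theta'}(A_{\rm out}\ne o)\le e^{\kappa sT}\,\mathbb P_\theta(A_{\rm out}\ne o).$$
Thus $\Gamma_\pi(o,\theta)\le\Gamma_\pi(o,\theta')+\kappa s$ for every $\theta'$, which means $\Gamma_\pi=\Gamma^\epsilon_\pi$. ∎

## B Privacy Analysis of Cal-JDP

The set $B_\lambda$ is compact, convex and symmetric, and contains 0 in its interior. The function $\varphi=\varphi_\lambda$ is the conjugate of a $(5/\epsilon)$-strongly convex function with domain $B_\lambda$. So $\varphi$ is convex and differentiable, and its gradient lies in $B_\lambda$ and is $(\epsilon/5)$-Lipschitz. For $\|v\|_2=1$ it follows that
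$$0\le\varphi(z+v)-\varphi(z)-\langle\nabla\varphi(z),v\rangle\le\epsilon/10 . \tag{3}$$

*Proof of Theorem 5.1.* Consider a participant $t$ in a window. Condition on everything before that window. This history does not depend on $r_t$, and it determines $\lambda$.

Fix the other assignments in the window, with counts $N^-$ and histogram $h^-$. Also fix a value $z$ of the release. Up to a factor independent of $r_t$, the joint density of these assignments and the release is
$$\sum_a\lambda_a\exp\Big(-\tfrac17\varphi(N^-+e_a-W\lambda)-\tfrac13\varphi(z-h^--e_{a,r_{t,a}})\Big).$$
Let $b=\nabla\varphi(N^--W\lambda)$ and $b'=\nabla\varphi(z-h^-)$. Neither depends on $r_t$. By (3), after removing another factor independent of $r_t$, the density equals
$$Q(r_t)=\sum_a\lambda_a\exp\big(-\tfrac17b_{a,x_0}+\tfrac13b'_{a,r_{t,a}}-\rho_a\big),\qquad0\le\rho_a\le\epsilon/21 .$$

Put $\beta_a=\frac3{10}\|b_a\|_\infty+\frac7{10}\|b'_a\|_\infty$. Convexity gives $\sum_a\lambda_ae^{\beta_a}\le e^\epsilon$, and therefore $\sum_a\lambda_a\beta_a\le\epsilon$. The sum of the first two terms in the exponent has absolute value at most $\frac{10}{21}\beta_a$. Jensen's inequality now gives
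$$Q(r_t)\le\Big(\sum_a\lambda_ae^{\beta_a}\Big)^{10/21}\le e^{10\epsilon/21},\qquad Q(r_t)\ge\exp\Big(-\tfrac{10}{21}\sum_a\lambda_a\beta_a-\tfrac\epsilon{21}\Big)\ge e^{-11\epsilon/21}.$$
Any two rows thus give densities within a factor $e^\epsilon$.

Later assignments and the answer depend on $r_t$ only through the release, so post-processing completes the argument. The outcomes of participants outside the windows are never used. ∎

## C Proof of Upper Bound

Call $b\in B_\lambda$ a *test against $\theta$* if $\langle e^{b_a},\theta_a\rangle\le1$ for every $a$. The exponential is taken coordinatewise.

**Lemma C.1 (Bounded Tests).** Let $y\in\Theta^\circ$ and $\theta\in\Theta$, and let $\lambda$ have positive entries. There is a test $b\in B_\lambda$ against $\theta$ with
$$\sum_a\lambda_a\langle b_a,y_a\rangle\ge\tfrac12d^{\rm J}_\epsilon(y,\theta,\lambda).$$

*Proof.* The KL term in $d^{\rm J}_\epsilon$ tends to infinity at the relative boundary of $\Theta$. The infimum is therefore attained at some $\theta'\in\Theta^\circ$. Put $g_a=y_a/\theta'_a$ coordinatewise. In a direction $v$ whose rows sum to zero, the KL term has derivative $-\sum_a\lambda_a\langle g_a,v_a\rangle$.

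We use optimality of $\theta'$ in two directions. First let $v_a$ move unit mass from a minimizer of $g_a$ to a maximizer. Then $\|v\|\le1$, so
$$\sum_a\lambda_a(\max g_a-\min g_a)\le\kappa . \tag{4}$$
Next let $v=\theta-\theta'$. Since $\langle g_a,\theta'_a\rangle=1$, we get
$$\sum_a\lambda_a\big(1-\langle g_a,\theta_a\rangle\big)\ge\kappa\|\theta-\theta'\| . \tag{5}$$

Define
$$b_a=\log\frac{1+g_a}{1+\langle g_a,\theta_a\rangle}.$$
Then $\langle e^{b_a},\theta_a\rangle=1$. Moreover,
$$e^{\|b_a\|_\infty}\le\frac{1+\max g_a}{1+\min g_a}\le1+\max g_a-\min g_a,$$
so (4) gives $b\in B_\lambda$. For $u>0$ we have $\frac12\log u\le\log\frac{1+u}2\le\frac{u-1}2$. Hence
$$\langle b_a,y_a\rangle\ge\tfrac12\mathrm{KL}(y_a\|\theta'_a)+\tfrac12\big(1-\langle g_a,\theta_a\rangle\big).$$
Sum with weights $\lambda_a$ and apply (5). ∎

**Lemma C.2 (Tests Survive the Release).** Put $R=\epsilon+\log(1/\min_a\lambda_a)$, $d=K|\mathcal X|$ and $M=5dR^2/(2\epsilon)$. Let $y=\mathrm{Window}(\lambda)$. Every test $b\in B_\lambda$ against $\theta$ satisfies
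$$\log\mathbb E_\theta\exp\Big(\frac W7\sum_a\lambda_a\langle b_a,y_a\rangle\Big)\le M+d\log7+R\sqrt{KW}.$$

*Proof.* Define the norm $|z|_\lambda=\max_{b'\in B_\lambda}\langle b',z\rangle$. The entries of every $b'\in B_\lambda$ are bounded by $R$ in absolute value, so
$$|z|_\lambda-M\le\varphi_\lambda(z)\le|z|_\lambda\le R\|z\|_1 .$$
Membership in $B_\lambda$ depends only on the numbers $\|b_a\|_\infty$. Choosing signs therefore gives $\sum_a\|b_a\|_\infty\|z_a\|_1\le|z|_\lambda$.

The vector $h_a$ is at $\ell_1$ distance $|N_a-W\lambda_a|$ from $W\lambda_a\mathcal P(\mathcal X)$. The definition of $y_a$ and the triangle inequality give
$$\|W\lambda_ay_a-h_a\|_1\le2\|Z_a\|_1+|N_a-W\lambda_a| .$$
Consequently,
$$W\sum_a\lambda_a\langle b_a,y_a\rangle\le\langle b,h\rangle+2|Z|_\lambda+|N-W\lambda|_\lambda .$$

We bound the three contributions in turn. Given the assignments, the outcomes are independent, and Jensen's inequality gives
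$$\mathbb E_\theta\big[e^{\langle b,h\rangle/7}\mid A_1,\dots,A_W\big]=\prod_a\langle e^{b_a/7},\theta_a\rangle^{N_a}\le1 .$$
The noise is independent of the assignments and outcomes. By scaling in $\mathbb R^d$,
$$\mathbb Ee^{2|Z|_\lambda/7}\le e^{M/3}\,\frac{\int e^{-|z|_\lambda/21}\,dz}{\int e^{-|z|_\lambda/3}\,dz}=e^{M/3}7^d .$$
Finally, let $\mathbb E_0$ denote expectation under independent assignments with law $\lambda$. Then $\mathbb E_0\|N-W\lambda\|_1\le\sum_a\sqrt{W\lambda_a}\le\sqrt{KW}$. By step 1 of the subroutine and Jensen's inequality,
$$\mathbb Ee^{|N-W\lambda|_\lambda/7}\le\frac{e^{M/7}}{\mathbb E_0e^{-\varphi_\lambda(N-W\lambda)/7}}\le e^{(M+R\sqrt{KW})/7}.$$
Multiplying the three bounds proves the lemma. ∎

The last ingredient is Blackwell's argument for calibration, included for completeness.

**Lemma C.3 (Calibration).** For $\eta\le1$ there is a deterministic forecaster such that, for every sequence $y_1,y_2,\ldots\in\Theta$,
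$$\mathrm{cal}_n\le\eta+4\sqrt{K|\mathcal G||\mathcal X|/n}.$$

*Proof.* Let $u(m,y)=(m(\xi)(y-\xi))_{\xi\in\mathcal G}$, and let $\mathcal C=\{v:\sum_\xi\|v_\xi\|\le\eta\}$. Write $\bar u_j$ for the average of $u(m_1,y_1),\dots,u(m_j,y_j)$, with $\bar u_0=0$. Let $c_j$ be the Euclidean projection of $\bar u_j$ on $\mathcal C$.

For each $y$, a point mass at a nearest grid point gives $u(m,y)\in\mathcal C$. For that $m$,
$$\langle\bar u_{j-1}-c_{j-1},\,u(m,y)-c_{j-1}\rangle\le0 .$$
The left side is affine in each of $m$ and $y$. By the minimax theorem, a single $m_j$ satisfies the inequality for all $y$. The forecaster chooses it.

We have $\|u(m,y)-c\|_2\le4\sqrt K$ for all $c\in\mathcal C$. Expanding the square gives
$$j^2\|\bar u_j-c_j\|_2^2\le j^2\|\bar u_j-c_{j-1}\|_2^2\le(j-1)^2\|\bar u_{j-1}-c_{j-1}\|_2^2+16K .$$
Thus $\|\bar u_n-c_n\|_2\le4\sqrt{K/n}$. The claim follows from $\sum_\xi\|v_\xi\|\le\sqrt{|\mathcal G||\mathcal X|}\,\|v\|_2$. ∎

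*Proof of Theorem 6.1.* Fix $o$ and $\theta$, and write $\gamma=\Gamma(o,\theta)$. If $\gamma=\infty$, then (1) forces $q^y(o)=1$ for all $y$, and the policy always returns $o$. Assume from now on that $\gamma<\infty$.

Since $\bar\lambda^\xi\ge(1-\eta)\lambda^\xi$, we have $d^{\rm J}_\epsilon(\xi,\theta,\bar\lambda^\xi)\ge(1-\eta)d^{\rm J}_\epsilon(\xi,\theta,\lambda^\xi)$. By Lemma C.1 and (1), each $\xi\in\mathcal G$ has a test $b^\xi\in B_{\bar\lambda^\xi}$ against $\theta$ whose linear form $\ell_\xi(v):=\sum_a\bar\lambda^\xi_a\langle b^\xi_a,v_a\rangle$ satisfies
$$\ell_\xi(\xi)\ge\tfrac12(1-\eta)(1-q^\xi(o))\gamma,\qquad|\ell_\xi(v)|\le2\epsilon\|v\| . \tag{6}$$
The second bound uses $\sum_a\bar\lambda^\xi_a\|b^\xi_a\|_\infty\le\epsilon$.

For window $j$, define
$$b_{j,a}=\sum_\xi\frac{m_j(\xi)\bar\lambda^\xi_a}{\lambda_{j,a}}\,b^\xi_a .$$
For each $a$ this is a convex combination. Convexity therefore shows that $b_j$ lies in $B_{\lambda_j}$ and is a test against $\theta$. It is determined before window $j$. Put
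$$X:=\sum_{j=1}^W\sum_a\lambda_{j,a}\langle b_{j,a},y_{j,a}\rangle=\sum_{j=1}^W\sum_\xi m_j(\xi)\,\ell_\xi(y_j).$$
Every allocation satisfies $\lambda_{j,a}\ge\eta/K$, so the bound in Lemma C.2 is $o(W)$, uniformly over histories. Applying it conditionally in each window gives
$$\mathbb E_\theta\,e^{WX/7}\le e^{o(T)} . \tag{7}$$

If $A_{\rm out}\ne o$, then $\sum_{j,\xi}m_j(\xi)q^\xi(o)\le W/2$. Write $\ell_\xi(y_j)=\ell_\xi(\xi)+\ell_\xi(y_j-\xi)$ and use (6). On this event,
$$X\ge W\big(\tfrac14(1-\eta)\gamma-2\epsilon\,\mathrm{cal}_W\big).$$
The size of $\mathcal G$ is polylogarithmic in $T$. By Lemma C.3, $\mathrm{cal}_W$ is bounded by a deterministic sequence tending to zero. Since $W^2/T\to1$, Markov's inequality and (7) give
$$\mathbb P_\theta(A_{\rm out}\ne o)\le\exp\big(-T\gamma/28+o(T)\big).\qquad∎$$

## D Proofs of the Consequences for Best Arm Identification

*Proof of Corollary 6.3.* Successive Rejects has error probability at most $\frac{K(K-1)}2\exp\big(-(T-K)/(H\,\overline{\log}K)\big)$ [Audibert et al., 2010]. For an arm $o$ and means $\mu$, let $D_2\le\dots\le D_K$ be the numbers $(\mu_o-\mu_a)_+$, $a\ne o$, in increasing order. Define
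$$\Gamma_0(o,\theta)=\frac14\min_{2\le l\le K}\min\Big\{\frac{D_l^2}{l\,\overline{\log}K},\ \kappa D_l\Big\}.$$
This vanishes unless $o$ is the unique best arm. In that case it equals $\frac14\min\{1/(H\,\overline{\log}K),\kappa\Delta_2\}$. So $\Gamma_0$ lies below the exponent function of Successive Rejects.

Each $D_l$ is 2-Lipschitz in $\theta$. For any $\alpha>0$, the map $u\mapsto\min\{\alpha u^2,\kappa u\}$ is $2\kappa$-Lipschitz on $[0,\infty)$. Hence $\Gamma_0$ is $\kappa$-Lipschitz and also lies below the envelope. Corollary 6.2 gives the first claim.

For the second claim, let $o$ be the best arm of $\theta$. There are instances $\theta'$ with a different unique best arm at distance arbitrarily close to $\Delta_2/2$. Consistency gives $\Gamma_\pi(o,\theta')=0$, and part 2 of Theorem 4.1 applies. ∎

*Proof of Proposition 6.4.* Fix a transcript $\omega$ with answer $o$ and pull counts $N_i$. Its probability on a table depends only on the entries that it reads. If $s$ of these entries equal one, transcript privacy shows that this probability is at least $e^{-\epsilon s}\mathbb P_0(\omega)$, where $\mathbb P_0$ refers to the zero table.

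Jensen's inequality gives $\mathbb P_{\theta^i}(\omega)\ge e^{-\epsilon\Delta N_i}\mathbb P_0(\omega)$. A second application gives
$$\sum_{i\ne o}\mathbb P_{\theta^i}(\omega)\ge(K-1)e^{-\epsilon\Delta T/(K-1)}\,\mathbb P_0(\omega).$$
Sum over $\omega$. For each $T$, some $\theta^i$ has error probability at least $\frac12e^{-\epsilon\Delta T/(K-1)}$. One index $i$ serves for infinitely many $T$. ∎

## E Proof of the Finite-Budget Upper Bound

Algorithm 2 has at most $\lfloor\log_2K\rfloor$ stages, so it respects the budget. Rewards may take any value in $[0,1]$.

**Privacy.** Fix a participant $t$. Condition on the earlier stages and on the other assignments in the stage of $t$. Later assignments and the answer depend on $r_t$ only through the selected set $U$. It therefore suffices to compare the probabilities of a fixed $U$.

Let $V(Y)$ be the probability of selecting $U$ given $Y$. The logarithms of its numerator and of its normalizer are each $(\epsilon n/6)$-Lipschitz for $\|\cdot\|_\infty$. Hence $\sum_a|\partial_aV|\le(\epsilon n/3)V$ almost everywhere.

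Let $Y^-$ be the vector $Y$ without the contribution of $t$, and let $Q_0=\mathbb EV(Y^-)$. Averaging over $A_t$ and the Laplace noise, the probability of $U$ is
$$Q(r_t)=\frac1k\sum_{a\in S}\mathbb EV\Big(Y^-+\frac knr_{t,a}e_a\Big)=Q_0+\frac1n\sum_{a\in S}\int_0^{r_{t,a}}\mathbb E\,\partial_aV\Big(Y^-+\frac knse_a\Big)\,ds .$$
Shifting $Z_a$ by $s$ multiplies its density by at most $e^s$. Therefore
$$\frac1n\sum_a\int_0^1\mathbb E\Big|\partial_aV\Big(Y^-+\frac knse_a\Big)\Big|\,ds\le\frac{e-1}n\,\mathbb E\sum_a|\partial_aV(Y^-)|\le\zeta Q_0,\qquad\zeta:=\frac{(e-1)\epsilon}3 .$$
It follows that $|Q(r_t)-Q(r'_t)|\le\zeta Q_0$ and $Q(r'_t)\ge(1-\zeta)Q_0$. Thus $Q(r_t)/Q(r'_t)\le1/(1-\zeta)$. This is at most $e^\epsilon$, because $\zeta\le(1-e^{-1})\epsilon\le1-e^{-\epsilon}$ for $\epsilon\le1$.

**Accuracy.** Consider a stage that starts with $k$ arms, including the best arm, whose mean is $\mu^*$. The variable $\mathbf 1\{A_t=a\}r_{t,a}$ lies in $[0,1]$ and has second moment at most $1/k$. For $|s|\le1/2$, its centered moment generating function is thus at most $e^{s^2/k}$, and $\mathbb Ee^{sZ_a}\le4/3$. Chernoff's bound with $|s|=u/2$ gives
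$$\mathbb P(|Y_a-\mu_a|\ge u)\le3e^{-nu^2/(4k)},\qquad0<u\le1 .$$

Let $l$ attain the inner minimum in $H_{\rm J}$ at the outer index $\lfloor k/2\rfloor+1$. Then
$$l-1\le k/2,\qquad\frac{kL}{\Delta_l^2}\le2H_{\rm J},\qquad\frac{l+L}{\epsilon\Delta_l}\le H_{\rm J}. \tag{8}$$
Suppose that every estimate is within $\Delta_l/4$ of its mean. Let $U^*$ consist of the $l-1$ best arms of $S$. The largest estimate outside $U^*$ is at most $\mu^*-3\Delta_l/4$. For any set that omits the best arm, the largest estimate outside it is at least $\mu^*-\Delta_l/4$.

Compare the weights of those sets with the weight of $U^*$, using $\sum_{U\ne\emptyset}K^{-|U|}\le e-1$. The stage loses the best arm with probability at most
$$3K\exp\Big(-\frac{n\Delta_l^2}{64k}\Big)+2K^l\exp\Big(-\frac{\epsilon n\Delta_l}{12}\Big).$$
If $n\ge C'H_{\rm J}\log K$, then (8) bounds this by
$$3K^{1-C'L/128}+2K^{l-C'(l+L)/12}.$$
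Since $L\ge2$ and $K\ge2$, this is at most $\delta/K$ for a large universal $C'$. A union bound over the stages proves part 1 of Theorem 7.1. ∎

## F Proof of the Finite-Budget Lower Bound

Relabel the arms uniformly at random before running the policy. This preserves JDP and the error guarantee, so we may assume that the policy is symmetric in the labels.

Let $\theta$ have means $\mu_1=1/2$ and $\mu_j=1/2-\Delta_j$ for $j\ge2$. Let $\theta^j$ be obtained by raising arm $j$ to $1/2+\Delta_j$. These instances and their permutations lie in $\Theta(\Delta)$, and all their means lie in $[3/8,5/8]$. Fix $k\in\{2,\dots,K\}$. We will find $l\in\{2,\dots,k\}$ with
$$\frac{kL}{\Delta_l^2}+\frac{l+L}{\epsilon\Delta_l}=O(T\log^2K). \tag{9}$$

**Step 1: two preliminary bounds.** Exchanging the means of arms 1 and 2 moves $\theta$ by $\Delta_2$. The coupling in Appendix A gives $1-\delta\le e^{\kappa\Delta_2T}\delta$. Since $\kappa\le2\epsilon$ and $\delta\le1/8$,
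$$\frac L{\epsilon\Delta_2}\le4T . \tag{10}$$

We also have $T\ge k/8$. Otherwise some $j\in\{2,\dots,k\}$ is pulled with probability at most $1/4$ under $\theta$. The event that $j$ is never pulled and arm 1 is returned then has probability at least $5/8$. It has the same probability under $\theta^j$, which contradicts the error guarantee.

**Step 2: heavy arms.** For every instance considered, generate the rows by $r_{t,a}=\mathbf 1\{u_t\le\mu_a\}$, with $u_t$ independent and uniform on $[0,1]$. Call round $t$ *neutral* if $u_t\notin(1/4,3/4]$. In a neutral round the row does not depend on the instance.

Put $h=\lceil8T/k\rceil$, so that $h\le16T/k$. Let $\mathcal H$ be the set of arms pulled in at least $h$ neutral rounds, and let $p_j=\mathbb P_\theta(j\in\mathcal H)$. Since $|\mathcal H|\le T/h$,
$$\sum_jp_j\le k/8 . \tag{11}$$

We claim that, for $j\ge2$,
$$p_j<\tfrac12\quad\Longrightarrow\quad h\Delta_j^2\ge L/2064 . \tag{12}$$
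To see this, append to each observation the indicator that its round is neutral. The policy ignores the indicator. With probability $1/2$ the round is neutral and the reward is a fair bit. Otherwise the reward of arm $a$ has mean $2\mu_a-1/2$. One augmented observation of arm $j$ therefore has divergence
$$\tfrac12\mathrm{kl}\big(\tfrac12-2\Delta_j,\tfrac12+2\Delta_j\big)\le43\Delta_j^2$$
between $\theta$ and $\theta^j$.

Stop at the $h$-th neutral pull of $j$, or at time $T$ if there is none. Each pull is neutral with conditional probability $1/2$, so the expected number of pulls of $j$ by then is at most $2h$. The event $\{j\notin\mathcal H,\ A_{\rm out}=1\}$ is determined by that time. Its probability is at least $3/8$ under $\theta$ and at most $\delta$ under $\theta^j$. Inequality (2) and $L\ge3\log2$ give
$$86h\Delta_j^2\ge\tfrac38L-\log2\ge L/24,$$
which proves (12).

Let $i\ge2$ be the smallest index with $p_i<1/2$. By (11) it exists and satisfies $i\le k$. From (12) and the monotonicity of the gaps,
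$$kL/\Delta_l^2=O(T)\qquad\text{for all }l\ge i . \tag{13}$$
If $i=2$, then (10), (13) and $L\ge2$ prove (9) with $l=2$. Assume from now on that $i\ge3$.

**Step 3: a scale at which the design adapts.** Let $\bar p(m)$ be the average of $p_2,\dots,p_{m+1}$. Let $m_0$ and $m_1$ be the largest powers of two not exceeding $i-2$ and $k-1$, respectively. Then $\bar p(m_0)\ge1/2$. Since $m_1\ge k/2$, (11) gives $\bar p(m_1)\le1/4$.

Some power of two $m\in[m_0,m_1)$ therefore satisfies $\bar p(m)-\bar p(2m)\ge1/(4\log_2K)$. Put $l=2m+1$ and $s=1/(2\log_2K)$. Then $i\le l\le k$, and
$$\sum_{j=2}^{m+1}(p_j-p_{j+m})=2m\big(\bar p(m)-\bar p(2m)\big)\ge ms . \tag{14}$$

**Step 4: the privacy cost of adapting.** For signs $\sigma=(\sigma_2,\dots,\sigma_{m+1})$, let $\theta^\sigma$ exchange the means of arms $j$ and $j+m$ whenever $\sigma_j=-1$.

Condition on the set of neutral rounds and on their rows. These have the same law under $\theta$ and $\theta^\sigma$. The set $\mathcal H$ depends only on assignments in neutral rounds. By JDP, changing any non-neutral row changes the probability of each value of $\mathcal H$ by a factor of at most $e^\epsilon$.

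The non-neutral rows are conditionally i.i.d. They differ between the two instances only when $u_t\in(1/2-\Delta_l,1/2]$, which has conditional probability $2\Delta_l$. Lemma A.1 thus gives, for every set $U$ of arms,
$$\mathbb P_{\theta^\sigma}(\mathcal H=U)\le e^{4\epsilon\Delta_lT}\,\mathbb P_\theta(\mathcal H=U). \tag{15}$$

Define
$$X_\sigma=\sum_{j=2}^{m+1}\sigma_j\big(\mathbf 1\{j\in\mathcal H\}-\mathbf 1\{j+m\in\mathcal H\}\big).$$
By symmetry and (14), $\mathbb E_{\theta^\sigma}X_\sigma\ge ms$ for every $\sigma$. Let $\sigma$ be uniform. Jensen's inequality, (15) and $\cosh s\le e^{s^2/2}$ give
$$e^{ms^2}\le\mathbb E_\sigma\mathbb E_{\theta^\sigma}e^{sX_\sigma}\le e^{4\epsilon\Delta_lT}\,\mathbb E_\theta\mathbb E_\sigma e^{sX_\sigma}\le e^{4\epsilon\Delta_lT+ms^2/2}.$$
Hence $l\le3m\le96\,\epsilon\Delta_lT\log_2^2K$. Together with (10) and (13), this proves (9). Since $k$ was arbitrary, $H_{\rm J}=O(T\log^2K)$, which is part 2 of Theorem 7.1. ∎
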